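# Coordinated Robot Navigation among Obstacles via Polynomial-Time Vector Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**— Deciding whether disks can reach a goal among obstacles is PSPACE-hard, and efficient vector field planners have avoided this difficulty by assuming ample free space. We show that no such assumption is needed. Consider $n$ centrally controlled, perfectly sensed, velocity-actuated balls of arbitrary radii in a bounded $d$-dimensional workspace with known spherical and polyhedral obstacles, where $nd\ge3$. We construct a memoryless $C^\infty$ vector field that avoids collisions and converges to a given goal from almost every configuration from which the goal is reachable. Its local closed form is computable in time polynomial in the problem size and the number of position bits read. From almost every start admitting a path of prescribed clearance $\delta$, the total Manhattan travel is within a factor $1+\delta$ and an additive $\delta$ of the best such path. Polynomially many bits suffice outside an exponentially small set of these starts. A second planner, for starts admitting clearance $\delta$, needs only $O(\log(nd/\delta))$ bits per coordinate, but planners of its kind cannot guarantee short paths unless $\mathrm P=\mathrm{NP}$. In contrast, unless the polynomial hierarchy collapses, even congruent planar disks do not always admit navigation functions with polynomial-size circuits and singly exponential bounds on slope and descent margin.

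**Index Terms**— coordinated motion planning, vector field planners, navigation functions, configuration space, computational complexity.

## I. Introduction

A reactive planner assigns a velocity to each configuration of a robot group so that the resulting motion reaches the goal without collision. It stores neither a path nor a history. Arslan, Guralnik and Koditschek [1] used hierarchical clustering to obtain a hybrid reactive planner for $n$ balls in unbounded, obstacle-free space, at a cost quadratic in $n$. They left compact workspaces with obstacles to future work, and observed that the "line of intractability" for vector field planners had not been located. One would expect to cross it once the robots are crowded, since reachability is then PSPACE-hard [2], [3].

We show that this expectation fails for vector fields and holds, in a precise sense, for navigation functions. The hardness of reachability limits how quickly a trajectory can be predicted. It does not limit the cost of computing one velocity.

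In our field, the leading digits of the robots' coordinates name a small cube of free space. The trailing digits hold the state of a polynomial-space search for the best neighboring cube. The field computes one step of that search, and a minute motion of the robots records the outcome. When the search ends, the robots move to the chosen cube and begin again. The work lies in making this process smooth, making it recover from arbitrary initial digits, and fitting exponentially many search steps into a negligible amount of travel.

There are four results.

- **Theorem 1** gives a smooth, locally polynomial-time field that converges from almost all of the goal's component of free space, at any density of robots and obstacles. In Manhattan length, its paths nearly match the shortest paths of clearance $\delta$.
- **Theorem 2** gives up the length guarantee and the starts without a path of clearance $\delta$. In exchange it tolerates sensing and actuation errors of size $(\delta/nd)^{O(1)}$.
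- **Theorem 3** shows that navigation functions with singly exponential numerical bounds cannot match this efficiency, unless the polynomial hierarchy collapses.
- **Theorem 4** shows that the planners of Theorem 2 cannot also have short paths, unless $\mathrm P=\mathrm{NP}$.

These results locate a computational boundary and are not proposed as practical controllers. Both planners are centralized. The first uses exponentially fine position information, and we give no bound on travel time.

**TABLE I. Constituent Problems**

| Problem | Solution | Proposition | Description |
|---|---|---|---|
| 1 | Eqn. (2) | 1 | Smooth realization of a discrete plan |
| 2 | Eqn. (3) | 2 | Self-correcting search in the graph of blocks |
| 3 | Table II | 3 | Geometric realization of the search |

Section II reviews related work. Section III introduces the cellular abstraction, and Section IV reduces the main theorem to the problems in Table I. Section V solves them, Section VI establishes the lower bounds, and Section VII concludes. The longer proofs are in the appendices.

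## II. Related Literature

### A. Multirobot Motion Planning

*1) Complexity:* Reachability is PSPACE-hard for rectangles in a box [2] and for unit disks in a polygon with holes [3]. Our lower bounds need control over all components of a set of disk configurations, so we give a separate reduction. Its crossing rows and columns follow an idea used for squares in [3].

*2) Reactive planners:* Navigation functions [4] were first applied to groups of disks by Whitcomb, Koditschek and Cabrera [5]. As reviewed in [1], later constructions assume a sufficiently large workspace [6], [7] or well-separated goals [8]. The planner of [1] allows any goal but no obstacles or boundary.

Lindemann and LaValle [9] construct smooth feedback on any given convex cell decomposition, in the spirit of sequential composition [10]. Proposition 1 is a variant of their idea, with a length estimate. Their method and its recent refinement [11] first search the whole decomposition, which in general is exponentially large in $n$. Near-optimal tensor roadmaps [12] are also exponentially large. We know of no earlier memoryless planner that handles arbitrary crowded workspaces in polynomial time without such a precomputation.

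### B. Computation Stored in a State

Low-dimensional dynamical systems can simulate Turing machines [13], [14], and specially arranged oblivious robots can keep registers in their mutual distances [15]. We borrow the idea of storing memory in position. Our setting also requires correctness from almost every initial state, smoothness, and control of the distance spent computing.

In propositional planning, polynomial-size, polynomial-time universal plans cannot be complete unless the polynomial hierarchy collapses [16]. Theorems 1 and 2 show that geometric navigation behaves differently. Helmert *et al.* [17] place the synthesis of certain descending heuristics in the polynomial hierarchy, and Theorem 3 rests on a certificate argument of the same kind.

## III. Cellular Abstraction

### A. Configuration Space

The robots are balls with radii $r_i\ge0$ and centers $x_i\in\mathbb R^d$, and they obey $\dot x=f(x)$. We assume $N:=nd\ge3$. The obstacle set $O$ consists of the complement of $(0,1)^d$ and finitely many closed balls and convex polytopes. Define the *clearance*

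$$c(x)=\frac1{2d}\min\Big\{\min_{i<j}\big(\|x_i-x_j\|_2-r_i-r_j\big),\ \min_i\big(\operatorname{dist}(x_i,O)-r_i\big)\Big\}\tag{1}$$

and the free space $F=\{c>0\}\subset(0,1)^N$. The planners use only two properties of $c$: it is 1-Lipschitz for $\|\cdot\|_\infty$, and it can be approximated in polynomial time to any requested number of bits.

An *instance* consists of these data, a goal $y\in F$ and a tolerance $0<\delta\le c(y)$, all rational. Let $\ell$ be its bit size and $F_y$ the component of $F$ containing $y$.

A point is *$\theta$-connected* if a path with $c\ge\theta$ joins it to $y$. For a $\delta$-connected point $x$, let $L_\delta(x)$ be the infimum of the lengths of such paths with $\theta=\delta$. Length always means $\|\cdot\|_1$-length. This is the robots' total Manhattan travel, which lies between $1$ and $\sqrt d$ times their total Euclidean travel.

### B. Blocks

Fix a large absolute constant $C_0\ge100$. Let $k_0$ be the least integer with $h:=3^{-k_0}\le\delta/(C_0N)$, and let $K$ be the least power of 3 with $K\ge C_0N/\delta$.

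The cubes of *level* $k$ are $y+3^{-k}(v+[-\frac12,\frac12]^N)$ for $v\in\mathbb Z^N$. Each has $3^N$ children of level $k+1$. A fixed algorithm estimates $c$ at the center of a cube of side $s$ with error at most $s$. The cube is *clear* if the estimate is at least $4s$. Thus $c\ge2s$ on a clear cube, and any cube containing a point with $c\ge6s$ is clear.

A *block* is a maximal clear cube of level at least $k_0$, as in a Whitney decomposition. The level-$k_0$ cube $Q_*$ centered at $y$ is a block, and so are its neighbors.

We name the $2N$ directions $\pm e_i$ by the integers $2N+1,\dots,4N$, called *ports*. Let $Q[\sigma]$ be the block just beyond the center of the facet of $Q$ in direction $\sigma$. The directed graph $\mathcal G_k$ consists of the blocks of level at most $k$ and the arcs $Q\to Q[\sigma]$ between them.

**Lemma 1.**

*(a) The blocks tile $F$, and touching blocks differ by at most one level.*

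*(b) If two blocks of $\mathcal G_k$ share an $(N-1)$-dimensional piece of boundary, each is reachable from the other in $\mathcal G_k$.*

*(c) If $k\ge k_0$ and $x$ is $6\cdot3^{-k}$-connected, then $Q_*$ is reachable in $\mathcal G_k$ from every block containing $x$.*

*Proof.* Every point of $F$ lies in a clear cube, so the blocks tile $F$. Let $Q$ be clear of side $s$, and let $Q'$ have the same level and touch it. A child of $Q'$ has its center within $4s/3$ of the center of $Q$. Its estimate is therefore at least $3s-4s/3-s/3=4s/3$, so it is clear. This proves (a).

For (b), there is an arc $Q\to R$ if $R$ is at least as large as $Q$. If $R$ is smaller, all children of its parent are blocks by the preceding estimate. One of them is $Q[\sigma]$, and they are mutually reachable.

For (c), the level-$k$ cubes meeting the path are clear and are connected through facets. Apply (b) to the blocks containing them. ∎

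### C. Box Plans

For an axis-parallel box $B$, let $w(B)$ be its shortest side. Its *precision* is $\lambda(B)=\lceil\log_2(1/w(B))\rceil$.

**Definition 1.** A *box plan* is a countable family of closed axis-parallel boxes in $F$ with disjoint interiors. One box $B_*$ is a cube centered at $p_{B_*}:=y$. Every other box $B$ has a *successor* $B^+\ne B$ and a *door* $p_B$, a point lying on a facet of $B$ and on a facet of $B^+$. We require:

1. $p_B$ is at distance at least $w(B)/2$ from the other facets of $B$, and at least $\min(w(B),w(B^+))/6$ from the other facets of $B^+$;
2. $p_{B^+}$ is not on the facet of $B^+$ that contains $p_B$.

The sequence $B,B^+,B^{++},\dots$ is the *itinerary* of $B$. Joining its doors in order gives its *door polygon*.

## IV. Navigation Framework

### A. Generic Components

**Problem 1.** *Given a box plan, construct a smooth vector field, vanishing outside $F$, whose trajectories follow the itineraries and converge to $y$ in $B_*$.*

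**Problem 2.** *Assign a port $\pi(Q)$ to each block $Q\ne Q_*$ in $F_y$ so that iterating $Q\mapsto Q[\pi(Q)]$ reaches $Q_*$. Divide the computation of $\pi(Q)$ into polynomial-time steps that terminate from any initial memory content.*

**Problem 3.** *Subdivide almost all of $F$ into a box plan with a polynomial-time successor map. Its itineraries must leave every block $Q\neq Q_*$ in $F_y$, and must leave in direction $\pi(Q)$ whenever they entered $Q$ from outside.*

### B. Specification and Correctness of the Planner

The planner is the field of Problem 1 applied to the plan of Problem 3. It involves no precomputed table.

**Theorem 1.** *Every instance has a box plan covering almost all of $F$, and a $C^\infty$ vector field $f$ on $\mathbb R^N$, with the following properties.*

*(i) (Safety) The flow of $f$ is complete and leaves $F$ invariant.*

*(ii) (Convergence) The goal $y$ is exponentially stable, and its basin contains almost every point of $F_y$.*

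*(iii) (Length) From almost every $\delta$-connected point $x$, the trajectory has length at most $(1+\delta)L_\delta(x)+\delta$.*

*(iv) (Evaluation) On each box $B$, the field is a sum of at most $2N+2$ closed-form terms. Given the instance and a rational point $x$ in the interior of $B$, one algorithm outputs these terms exactly, in time polynomial in $\ell$, $\lambda(B)$ and the bit size of $x$.*

*(v) (Precision) If $x$ is $2^{-k}$-connected and is interior to a box of precision at most $k$, then every box on its trajectory has precision at most $\operatorname{poly}(\ell,k)$.*

*Proof.* Propositions 1–3 below solve Problems 1–3. The field is smooth and vanishes outside the bounded set $F$, so uniqueness of solutions gives (i).

Almost every point of $F_y$ is interior to a box, and its trajectory follows that box's itinerary. Unless it starts in $Q_*$, it leaves its first block, possibly in a wrong direction, and enters another block of $F_y$. From then on it obeys $\pi$, so it reaches $B_*=Q_*$. Proposition 1 now gives (ii). Parts (iii)–(v) are proved in Appendix I-C. ∎

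Parts (iv) and (v) exclude two trivial ways of buying computation time: making the field too small to see, and steering into boxes whose descriptions are exponentially long. In each block of level $k_0$, all but a fraction $2^{-\ell}$ of the volume lies in boxes of precision $O(\ell)$. From $\delta$-connected points interior to those boxes, the whole trajectory needs only $\operatorname{poly}(\ell)$ bits.

## V. Navigation of Euclidean Spheres via Computation in Place

### A. From Box Plans to Vector Fields

Let $\vartheta(t)=e^{-1/(t(1-t))}$ on $(0,1)$ and $\vartheta=0$ elsewhere. For a box $R$ with sides $[a_j,b_j]$, put

$$\chi_R(x)=2^{-\lambda(R)^2}\prod_{j=1}^N\vartheta\Big(\frac{x_j-a_j}{b_j-a_j}\Big).$$

Here and below, subscripts on $x$ denote scalar coordinates. The *gate* $G_B$ is the open cube with center $p_B$ and half-side $\min(w(B),w(B^+))/10$. Let $\nu_B$ be the outward unit normal of $B$ at $p_B$. Define

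$$f(x)=\sum_B\chi_B(x)\,(p_B-x)+\sum_{B\ne B_*}\chi_{G_B}(x)\,\nu_B.\tag{2}$$

**Proposition 1.** *The field (2) is $C^\infty$ and vanishes outside $F$. A trajectory in the interior of $B\ne B_*$ stays there until, at a finite time, it crosses into the interior of $B^+$. In the interior of $B_*$ it converges to $y$, which is exponentially stable. If $x$ is interior to $B$ and the itinerary of $B$ reaches $B_*$, then the trajectory from $x$ has length at most $\|x-p_B\|_1$ plus the length of the door polygon.*

*Proof.* See Appendix I-A. ∎

### B. Navigation in the Graph of Blocks

For a block $Q\subset F_y$, let $\kappa(Q)$ be the least $k$ for which $Q_*$ is reachable from $Q$ in $\mathcal G_k$. It exists by Lemma 1(c). Let $D(Q)$ be the distance to $Q_*$ in that graph, and let $\pi(Q)$ be the first port that begins a shortest path.

The graph $\mathcal G_k$ has at most $3^{kN}$ vertices, and its arcs are computable in time $\operatorname{poly}(\ell,k)$. Savitch's midpoint recursion [18] computes distances with recursion depth logarithmic in the number of vertices. Hence a deterministic machine, given $Q$ and $k\ge\operatorname{level}(Q)$, can output the first port of a shortest path in $\mathcal G_k$, or report failure, in space $\operatorname{poly}(\ell,k)$. We call this run *stage $k$*.

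Encode the machine's states in stage $k$ by integers $0\le\omega<2^{S(k)}$, with initial state $\omega_k$. Choose $S(k)=\operatorname{poly}(\ell,k)$ strictly increasing in $k$, with $S(k)\ge k$ and $2^{S(k)}>4N$. For $k\ge\operatorname{level}(Q)$ and a clock value $0\le t<2^{S(k)}$, put

$$\langle k,t,\omega\rangle=4^{S(k)}+2^{S(k)}t+\omega.$$

The numbers $\langle k,0,\omega_k\rangle$ are the *initial codes*. For each block $Q\neq Q_*$, define a map $g$ of the positive integers that fixes the ports and otherwise satisfies

$$g(a)=\begin{cases}\sigma,&a=\langle k,t,\omega\rangle\text{ and }\omega\text{ is a halting state with output }\sigma,\\ \langle k,t+1,\omega'\rangle,&a=\langle k,t,\omega\rangle,\ \omega\text{ has next state }\omega',\ t+1<2^{S(k)},\\ \text{least initial code}>a,&\text{otherwise.}\end{cases}\tag{3}$$

**Proposition 2.** *The map $g$ is computable in polynomial time, and $g(a)>a$ unless $g(a)$ is a port. For $Q\subset F_y$, every orbit of $g$ reaches a port, and the orbit of $1$ reaches $\pi(Q)$. Iterating $Q\mapsto Q[\pi(Q)]$ reaches $Q_*$.*

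*Proof.* Evaluating (3) takes at most one machine step, and advancing the clock increases the code. Because of the clock, every orbit reaches a port or an initial code.

From an initial code, the orbit follows genuine runs of consecutive stages. A genuine run repeats no state, so its clock does not overflow. Stage $k$ succeeds exactly when $k\ge\kappa(Q)$. The orbit of $1$ begins with stage $\operatorname{level}(Q)$, so it ends at $\pi(Q)$.

Finally, $(\kappa,D)$ decreases lexicographically along $Q\mapsto Q[\pi(Q)]$. ∎

The monotonicity of $g$ is what will make the computation cheap in distance.

### C. Processors and Wires

Take $B_*=Q_*$. Divide every other block $Q$ into $K^N$ cubes of side $\eta=\operatorname{side}(Q)/K$, called *sites*. Index them by $z\in\{-H,\dots,H\}^N$, where $H=(K-1)/2$. A triple $(z_1,z_2,z_3)$ denotes the index whose remaining coordinates vanish.

*1) The processor:* Let $M=4N+1$. The processor occupies the sites $(z_1,z_2,z_3)$ with $1\le z_1,z_2\le M$ and $z_3\in\{1,2\}$. The two values of $z_3$ are its *lower* and *upper* layers.

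Inside the processor, cut the $M$th interval of each of the first two coordinates at the relative positions $1-1/(2j+1)$, $j\ge1$. Each of these coordinates then has consecutive intervals $J_1,J_2,\dots$, with

$$|J_a|=\eta\quad(a\le4N),\qquad |J_{4N+j}|=\frac{2\eta}{4j^2-1}\quad(j\ge1).$$

For all $a,b\ge1$ this gives a lower and an upper box $[a,b]$ over $J_a\times J_b$. Motion through these boxes will trace the cobweb diagram of $g$, with the two kinds of stroke in different layers.

*2) The wires:* If the port $\sigma$ names $+e_3$, its wire $W_\sigma$ consists of the sites $(\sigma,\sigma,t)$ for $t=3,\dots,H$. Otherwise $W_\sigma$ runs through $(\sigma,\sigma,t)$ for $t=0,-1,\dots,-\sigma$, and then straight in direction $\sigma$ to the boundary of $Q$.

**TABLE II. The Successor Rule in a Block**

| Rule | Box | Successor |
|---|---|---|
| Compute | lower $[a,b]$, other than $[\sigma,\sigma]$ for a port $\sigma$ | Move $b$ one step toward $g(a)$. If $b=g(a)$, go to upper $[a,b]$. |
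| Copy | upper $[a,b]$, other than $[\sigma,\sigma]$ for a port $\sigma$ | Move $a$ one step toward $b$. If $a=b$, go to lower $[a,b]$. |
| Halt | either box $[\sigma,\sigma]$ for a port $\sigma$ | Step along $+e_3$ if $\sigma$ names $+e_3$, and along $-e_3$ otherwise. |
| Leave | a site of $W_\sigma$ | Go to the next site. From the last site, go to the box beyond the center of its outer facet. |
| Start | $(0,0,0)$, $(1,0,0)$, $(1,0,1)$ | Go to the next site listed. From the last, go to lower $[1,1]$. |
| Gather | any other site $z$ | Let $i$ be the first index of a coordinate of largest absolute value. If $z_i$ is the only nonzero coordinate, move it one step toward 0. Otherwise move another nonzero coordinate one step toward 0, taking the first choice that avoids the last site of a wire (or the first choice, if none does). |

*3) The doors:* Each door is the center of the exit facet, with one exception. For a move within the lower layer from $[a,b]$, the third coordinate of the door is at distance $|J_a|/2$ from the interface between the layers. For a move within the upper layer, this distance is $|J_b|/2$.

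**Proposition 3.** *These boxes form a box plan covering almost all of $F$. Let $Q\ne Q_*$ be a block in $F_y$.*

*(a) Every itinerary in $Q$ leaves $Q$ after finitely many steps, along a door polygon of length $O(N\operatorname{side}(Q))$.*

*(b) An itinerary entering $Q$ from another block follows the orbit of $1$ under $g$ and leaves into $Q[\pi(Q)]$. If it comes from a block of the same level, its door polygon from entry to exit has length at most $(1+O(N/K))\operatorname{side}(Q)$.*

*(c) Each box $B$ of the plan has at most one predecessor per facet. Given a rational interior point, the box, its successor, its predecessors and their doors are computable in time polynomial in $\ell$, $\lambda(B)$ and the size of the point.*

*Proof.* See Appendix I-B. ∎

### D. Navigation with Coarse Sensing

The processor above keeps its memory in two coordinates. A more economical search, spread over nearly all coordinates, needs only logarithmically many bits in each.

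**Theorem 2.** *There is an absolute constant $C$ such that every instance has a box plan made of lattice cubes of one side $\eta\ge(\delta/N)^C$, with a successor map computable in time $\operatorname{poly}(\ell)$. Every lattice cube within $\|\cdot\|_\infty$-distance $\eta$ of a $\delta$-connected point belongs to the plan and has an itinerary reaching $B_*$. Consequently:*

*(i) The field (2) converges to $y$ without collision from almost every $\delta$-connected point.*

*(ii) Consider the memoryless sampled controller that measures $\hat x$, finds a cube $B\ni\hat x$, and commands the straight displacement from $\hat x$ to the center of $B^+$, where $B_*^+=B_*$. Suppose measurement errors and deviations from each commanded motion are at most $\eta/7$ in $\|\cdot\|_\infty$. From every $\delta$-connected point, the robots avoid collision and, after finitely many steps, remain within $\eta$ of $y$.*

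*Proof.* Keep only the blocks of level $k_0$. Their graph $\mathcal G_{k_0}$ is undirected, and its vertices have names of $O(N\log(N/\delta))$ bits.

Following [19], order the edges and let $T$ consist of those whose ends are not connected by earlier edges. This is a spanning forest. Redefine $\pi(Q)$ to point to the $T$-neighbor of $Q$ that is connected to $Q_*$ in $T-Q$.

Reingold's theorem states that undirected connectivity is decidable in space logarithmic in the size of the graph [20]. Two nested applications compute $\pi(Q)$ with machine states of $O(N\log(N/\delta))$ bits, including head positions. The adjacency matrix is never stored. Each machine step reads one entry, which costs two clearance estimates.

Use (3) with this single stage, and let its last case return to the initial code. We may assume that the machine makes at least one step, so $g$ fixes only ports. If a direction leads out of $\mathcal G_{k_0}$, delete its wire and treat its port as an ordinary number that maps to the initial code.

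Now let the registers $a$ and $b$ occupy the coordinates $(z_1,z_4,z_6,\dots)$ and $(z_2,z_5,z_7,\dots)$, with $q=\lfloor(N-1)/2\rfloor\ge N/4$ coordinates each. The first coordinate of a register ranges over $1,\dots,M$ and the others over $0,\dots,M-1$. Reading them in base $M$ gives the values $1,\dots,M^q$. Some $M=(N/\delta)^{O(1)}$ with $M>4N$ accommodates every code. Let $K$ be the least power of 3 with $K\ge100M$.

No site is subdivided, and all doors are facet centers. A step "toward" a register value changes the first differing coordinate by one. In $Q_*$, the central site is $B_*$ and all other sites use Gather.

The ports, wires and Start sites have the same indices as before. Processor sites still satisfy $z_1,z_2\ge1$ and $z_3\in\{1,2\}$, and they avoid the outer layers of sites. Hence the routing arguments in Appendix I-B apply unchanged, and every itinerary in a block connected to $Q_*$ reaches $B_*$. By Lemma 1(c), these blocks include all level-$k_0$ cubes within $h$ of a $\delta$-connected point. Proposition 1 gives (i).

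For (ii), a move ends within $2\eta/7$ of the center of $B^+$. The next measurement is within $3\eta/7<\eta/2$ of that center, so the measured cubes follow the itinerary. The motion stays within $2\eta/7$ of $B\cup B^+$, where $c\ge2h$, so it is collision-free. Once the measured cube is $B_*$, the same estimate keeps the motion within $\eta$ of $y$. ∎

## VI. Limits of Reactive Navigation

### A. A Family of Disk Problems

The *solution graph* $G(\psi)$ of a CNF formula $\psi$ joins satisfying assignments that differ in one variable. Deciding whether $G(\psi)$ is connected is PSPACE-complete, even for 3-CNF formulas [21, Sec. 3.3].

**Proposition 4.** *From a CNF formula $\psi$ one can construct in polynomial time a planar workspace with axis-parallel rectangular obstacles, $n$ congruent disks, and a tolerance $\delta=n^{-O(1)}$. There is a polynomial-time recognizable union $F'$ of components of $F$, and each solution $\alpha$ has a polynomial-time computable configuration $z_\alpha\in F'$ with $c(z_\alpha)\ge\delta$, such that:*

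*(a) Every point of $F'$ is connected to some $z_\alpha$. The points $z_\alpha,z_\beta$ are connected in $F$ exactly when $\alpha,\beta$ are connected in $G(\psi)$.*

*(b) For adjacent $\alpha,\beta$, a path of at most eight segments with $c\ge\delta$ joins $z_\alpha$ to $z_\beta$.*

*Proof.* See Appendix II. ∎

### B. Navigation Functions

Let $R(x)$ be the $\|\cdot\|_\infty$-distance from $x$ to the complement of $F$.

**Definition 2.** A *navigation function of order $s$* is a function $V:\mathbb R^N\to[0,1]$ such that:

1. $V$ is $2^s$-Lipschitz for $\|\cdot\|_\infty$ and equals 1 outside $F_y$;
2. $V\le1-2^{1-s}$ at every $\delta$-connected point;
3. if $V(x)\le1-2^{-s}$ and $\|x-y\|_\infty\ge\delta/2$, then $V(x')\le V(x)-2^{-s}$ for some $x'$ with $\|x'-x\|_\infty\le R(x)/2$.

It has *complexity at most $t$* if $s\le t$ and a Boolean circuit of size at most $t$ approximates it within $2^{-s}/10$ on $F_y\cap2^{-2s-5}\mathbb Z^N$. The circuit may behave arbitrarily outside $F_y$.

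Conditions 1 and 3 are quantitative forms of the boundary condition and the absence of spurious minima in [4]. Saddles and nonsmooth functions are allowed.

Functions of order $O(N\log(2/\delta))$ always exist. Let $\Lambda$ be the component of $y$ in the grid graph on $(y+\frac\delta{100}\mathbb Z^N)\cap\{c\ge\delta/2\}$, and take

$$V(x)=\min\Big\{1,\ \min_{v\in\Lambda}\Big(\frac{\operatorname{dist}_\Lambda(v,y)}{2|\Lambda|}+\frac{10}\delta\|x-v\|_\infty\Big)\Big\}.$$

Condition 3 holds with $x'$ a neighbor of the minimizing $v$ that is closer to $y$. The obstruction in the next theorem is therefore the cost of evaluation.

**Theorem 3.** *Suppose that, for some polynomial $P$, every instance with congruent planar disks and axis-parallel rectangular obstacles has a navigation function of complexity at most $P(\ell+1/\delta)$. Then $\mathrm{PSPACE}=\Sigma_3^p$, and the polynomial hierarchy collapses. No method of finding the functions is assumed.*

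*Proof.* We show that connectivity of $G(\psi)$ is in $\Sigma_3^p$. Satisfiability can be tested within that class, so assume $\psi$ is satisfiable. Apply Proposition 4, and guess a solution $\alpha_*$, an order $s$ and a circuit $\tilde V$ of polynomial size. Put $y=z_{\alpha_*}$, $e=2^{-s}$ and

$$U=\{x\in F'\cap2^{-2s-5}\mathbb Z^N:\ \tilde V(x)\le1-\tfrac32e\}.$$

Test the following two statements.

- Every $z_\alpha$ is joined by a free segment to a point of $U$.
- Every $x\in U$ with $\|x-y\|_\infty\ge\delta/2$ is joined by a free segment to a point of $U$ with smaller $\tilde V$.

Freeness of a rational segment is decidable in polynomial time. Both statements therefore have the form $\forall\exists$, and the whole test is in $\Sigma_3^p$.

If the test succeeds, descent in the finite set $U$ connects each $z_\alpha$ to a point within $\delta/2$ of $y$, and hence to $y$. So $G(\psi)$ is connected.

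Conversely, suppose $G(\psi)$ is connected. Then $F'=F_y$ and every $z_\alpha$ is $\delta$-connected. Take the assumed function $V$ and its circuit. Rounding a point to the grid changes $V$ by at most $e/32$, and $V(x)\le1-e$ implies $R(x)\ge2^{-2s}$. By condition 2, rounding $z_\alpha$ proves the first statement.

A point $x\in U$ has $V(x)\le1-e$. If $\|x-y\|_\infty\ge\delta/2$, round the point supplied by condition 3 to a grid point $x''$. Then $\|x''-x\|_\infty<R(x)$ and

$$\tilde V(x'')\le\tilde V(x)-e+e/32+e/5<\tilde V(x).$$

This proves the second statement. ∎

### C. Precision versus Path Length

For a plan made of cubes of side $\eta$, the length of an itinerary is $\eta$ times its number of steps.

**Theorem 4.** *Unless $\mathrm P=\mathrm{NP}$, there is no polynomial $P$ for which plans as in Theorem 2 can also guarantee itineraries of length at most $P(\ell+1/\delta)(1+L_\delta(x))$ from all $\delta$-connected points $x$. This holds even for congruent planar disks.*

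*Proof.* Given a CNF formula $\varphi$ in $m$ variables, add two new variables $p,q$ to every clause, and add the clause $\neg p\vee\neg q$. Consider the two solutions in which only $p$, respectively only $q$, is true. A path between them must visit $p=q=\text{false}$. So they are connected exactly when $\varphi$ is satisfiable, and then their distance is at most $2m+2$.

Proposition 4 turns them into a start $x$ and a goal $y$. If $\varphi$ is satisfiable, then $x$ is $\delta$-connected and $L_\delta(x)$, $1/\delta$ and $1/\eta$ are polynomially bounded. The itinerary then has polynomially many steps. If $\varphi$ is unsatisfiable, no free path joins $x$ to $y$. Running the successor algorithm for that many steps, and checking the resulting path, decides satisfiability. ∎

## VII. Conclusion

Crowding and obstacles do not force a centralized vector field planner to be expensive to evaluate. Proposition 2 divides the search for a near-shortest route into cheap, self-correcting steps. Proposition 3 realizes those steps as small motions, and Proposition 1 makes the motion a smooth flow. The hardness of motion planning reappears when one also asks for a numerically bounded navigation function (Theorem 3), or for short paths from a coarse lattice plan (Theorem 4).

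It remains open whether comparable guarantees hold when each robot senses only its neighbors. It is also open whether the factor $\sqrt d$ lost in passing from Manhattan to Euclidean travel can be removed.

## Appendix I. Properties of the Vector Field Planner

### A. Proof of Proposition 1

*Smoothness.* By volume, at most $2^{jN}$ boxes have precision at most $j$. Since $\lambda(B)\le\lambda(G_B)$, at most $2^{jN+1}$ terms of (2) have precision $j$. Each has $C^k$ norm $O_{k,N}(2^{jk-j^2})$. The sum therefore converges in every $C^k$ norm. By condition 1 of Definition 1, $G_B\subset B\cup B^+\subset F$, so $f$ vanishes outside $F$.

*Monotonicity.* Fix $B$ and write $p=p_B$. The only gates meeting $B$ are $G_B$ and the gates $G_A$ with $A^+=B$.

Such a $G_A$ meets just one facet of $B$ and lies within $w(B)/10$ of it. By Definition 1, $p$ is at distance at least $w(B)/2$ from that facet. Thus on $G_A\cap B$ the vector $\nu_A$ moves its coordinate toward the corresponding coordinate of $p$. The same holds for $\nu_B$. In the interior of $B$, each coordinate therefore moves monotonically toward $p_j$ without passing it, and

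$$\frac d{dt}|x_j-p_j|\le-\chi_B(x)\,|x_j-p_j|.\tag{4}$$

In particular, the trajectory can approach no facet except the one containing $p$.

*Exit.* Suppose the trajectory stays in the interior forever. Then it converges to a zero $x_\infty$ of $f$. If $\int\chi_B\,dt=\infty$, then $x_\infty=p$ by (4). This forces $B=B_*$, because $f(p_B)\ne0$ for every other box.

If $\int\chi_B\,dt<\infty$, then $x_\infty$ is not interior. So $B\neq B_*$ and $x_\infty$ lies on the exit facet. On the relative interior of this facet, $f=\chi_{G_B}\nu_B$, so $x_\infty\notin G_B$. Since $\|x-p\|_\infty$ is nonincreasing, the trajectory never enters $G_B$. For large $t$, its distance $\zeta$ to the exit facet then satisfies $\dot\zeta=-\chi_B\zeta$. This prevents $\zeta\to0$, a contradiction.

Hence trajectories in $B_*$ converge to $y$. Near $y$ the field is $\chi_{B_*}(x)(y-x)$, which gives exponential stability. In any other box the exit facet is reached in finite time. A zero of $f$ cannot be reached in finite time, so the arrival point lies in $G_B$, where the field crosses transversally into $B^+$.

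*Length.* By monotonicity, the length travelled plus $\|x-p_B\|_1$ is constant while $x$ is in $B$. On passing to $B^+$, this quantity increases by at most $\|p_B-p_{B^+}\|_1$. Summing proves the bound. ∎

### B. Proof of Proposition 3

Call the processor, wire and Start sites, and the boxes in them, *reserved*.

*1) The rules are consistent.* Each site of $W_\sigma$ satisfies at least two of the equations $z_1=\sigma$, $z_2=\sigma$, $z_3=-\sigma$. Different wires are therefore disjoint, and they avoid the coordinate axes and the Start sites. They avoid the processor because $z_3\notin\{1,2\}$. The boxes cover each block except for a null set where the intervals $J_a$ accumulate.

*2) Entering a block.* The last site of $W_\sigma$ has transversal coordinates of absolute value at most $4N$. Since $K\ge100N$, it leads into $Q[\sigma]$. Suppose that block has a processor.

Sites are triadic cubes. A transversal coordinate $z_j$ therefore becomes $z_j$, $3z_j$, or $\operatorname{round}(z_j/3)+\{0,\pm K/3\}$, according as the new block is equal, smaller or larger. All these values are below $H$ in absolute value.

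In the outer layer of sites at the entry facet, the only reserved site is the last site $z^\dagger$ of the wire for the opposite port $\sigma'$. Some $j\in\{1,2\}$ is transversal, and there $z_j=\sigma$ and $z_j^\dagger=\sigma'$. Since $\sigma\ne\sigma'$ both lie in $[2N+1,4N]$, none of the converted values equals $\sigma'$. So the entry site is not $z^\dagger$.

Gather now reduces the transversal coordinates to zero. It can always avoid $z^\dagger$: that site has at least two nonzero transversal coordinates, so any site that could step into it has a second choice. The itinerary then runs along a coordinate axis to a Start site, and reaches lower $[1,1]$.

*3) Condition 1 of Definition 1.* For moves between processor boxes, the condition follows from the choice of doors and $|J_a|\le\eta$. For other moves between undivided sites of one block, the door is the center of a common facet. Between blocks, it is the center of a facet of the smaller box, and that facet lies in a facet of the larger.

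It remains to consider a Gather step into a subdivided site. A Gather step into the processor never changes $z_1$ or $z_2$. Indeed, that coordinate would start at $M+1$, so either the site is on an axis or another coordinate has absolute value at least $M+1$. In both cases the new site is outside the processor. The door is therefore central in the first two coordinates. In a subdivided interval, the center lies in the first piece, at distance at least $\eta/6$ from its ends.

*4) Condition 2 of Definition 1.* The last site of a wire is never entered through its outer facet, by 2). Every other reserved box exits through a whole facet shared with a reserved box, so a violation would be a two-cycle among reserved boxes.

There is no such cycle. Moves within a layer approach a fixed target. A layer change under Compute or Copy is followed by a move within the layer, because $g(a)\ne a$ away from the ports. The Halt, Leave and Start rules follow simple paths.

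Finally, a Gather site exits toward a site of smaller $\|z\|_1$. That site either reduces $\|z\|_1$ further, or is reserved and never steps to a Gather site of the same block. So the boxes form a box plan.

*5) The processor.* From lower $[a,b]$, with $a$ not a port, the itinerary goes to $[a,g(a)]$, rises, and continues to $[g(a),g(a)]$. From upper $[a,b]$ it goes to $[b,b]$. From lower $[\sigma,b]$, with $\sigma$ a port, it goes to $[\sigma,\sigma]$. Each pass has finitely many steps. The itinerary thus follows an orbit of $g$ and, by Proposition 2, ends on a wire. Starting from $[1,1]$, it ends on $W_{\pi(Q)}$.

The orbit increases until its final step. So each of the first two coordinates of the door polygon has at most three monotone stretches, each of length at most $M\eta$. Each value $a$ of the orbit accounts for at most one pass in each layer, and these passes add at most $2|J_a|$ to the variation of the third coordinate. The values are distinct and $\sum_a|J_a|=M\eta$. Entry and exit add $O(\eta)$. The door polygon in the processor therefore has length $O(N\eta)$, however many steps it contains.

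*6) Parts (a) and (b).* Passing between two facet centers of a site costs at most $\eta$. An arbitrary itinerary makes at most $NH$ Gather steps before meeting a reserved site, and a wire has at most $H+O(N)$ sites. With 5), this proves (a).

By 2) and 5), an itinerary entering from outside follows the orbit of $1$ and leaves into $Q[\pi(Q)]$. If it comes from a block of the same level, it uses $O(N)$ sites in the outer layer, $H+O(1)$ on the axis and Start path, and $H+O(N)$ on the wire. Its door polygon has length at most $(K+O(N))\eta$, which proves (b).

*7) Part (c).* Within a block, a facet borders a single box unless it borders a subdivided site from outside the processor. Boxes of subdivided sites never step out of the processor. A facet of a site on the block's boundary borders a single block, which has one wire in the relevant direction. Each facet of $B_*$ also borders a single block. So there is at most one predecessor per facet.

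The block containing a point is found by testing the cubes containing it, from level $k_0$ downward in size. Its level is at most $\lambda(B)$. The site and the indices $a,b$ follow by arithmetic, and $a,b\le4N+2^{\lambda(B)}$. The successor of $B$ and of each candidate predecessor is then read from Table II, using at most one evaluation of $g$ each. ∎

### C. Proof of Theorem 1(iii)–(v)

*Part (iii).* Let $x$ be interior to a box of the block $Q_0$, and take a path from $x$ to $y$ of length $L$ with $c\ge\delta$. All level-$k_0$ cubes within $2h$ of this path are blocks.

Follow the path with a cube center $v$, starting at the center of $Q_0$. Whenever a coordinate of the path differs from that of $v$ by $h$, move $v$ by $h$ in that coordinate so that they agree. Except for the first move in each coordinate, every move is preceded by a variation of at least $h$ in that coordinate. At the end $\|v-y\|_\infty<h$, so $v=y$. Hence $\kappa(Q_0)=k_0$ and $D(Q_0)\le L/h+N$.

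The first exit leads to a block with $\kappa=k_0$ and $D\le D(Q_0)+1$. The itinerary then follows a shortest path in $\mathcal G_{k_0}$. The first block and $B_*$ contribute $O(Nh)$ to the length. By Propositions 1 and 3, the total is at most

$$O(Nh)+\big(L+(N+1)h\big)\big(1+O(N/K)\big)\le(1+\delta)L+\delta,$$

provided $C_0$ is large enough. Now take the infimum over $L$.

*Part (iv).* On $B$, the sum (2) contains the term of $B$, its exit gate and at most $2N$ entry gates. Proposition 3(c) computes them.

*Part (v).* Put $k_1=\max(k_0,k+2)+1$. By Lemma 1(c), the first block has $\kappa<k_1$. By Lemma 1(a) and (b), the second has $\kappa\le k_1$, and $\kappa$ never increases afterwards. All visited blocks thus have level at most $k_1$.

If the first box is a processor box, its indices are at most $4N+2^k<4^{S(k_1)}$. Any other entry into a processor has indices at most $M$. From such indices, an orbit of $g$ reaches a port no later than the genuine run of stage $k_1$. Every index visited is therefore below $2\cdot4^{S(k_1)}$, and every precision is $O(k_1+\log K+S(k_1))=\operatorname{poly}(\ell,k)$. ∎

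For the remark following Theorem 1, note that boxes with an index above $4N+j$ fill less than a fraction $1/j$ of their block, and take $j=2^\ell$.

## Appendix II. Proof of Proposition 4

### A. Monotone Formulas

Delete tautological clauses. Replace the literals $x$ and $\neg x$ by new variables $x^+$ and $x^-$, and add the clauses $\neg x^+\vee\neg x^-$. The new solutions are the partial assignments that satisfy every old clause, and an edge sets or unsets one variable.

Each such partial assignment is connected to all its completions, which form a connected subcube of old solutions. Each old edge becomes a path of two edges. Components therefore correspond. It suffices to prove the proposition, with four segments in (b), when every clause is entirely positive or entirely negative.

Let there be $m$ variables, with assignments written in $\{\pm1\}^m$. Index the positive clauses $C_j$ by $j=-1,-2,\dots$ and the negative clauses by $j=1,2,\dots$, and add a central index $j=0$. Put $e_{ij}=1$ or $-1$ if variable $i$ occurs positively or negatively in $C_j$, and $e_{ij}=0$ otherwise. Set

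$$A=16m,\qquad a_{0j}=0,\qquad a_{ij}=-a_{i-1,j}-Ae_{ij}.$$

### B. The Workspace

We use unit disks and rescale at the end. *Crossings* have nominal centers $(4j,4i)$ for $1\le i\le m$. *Row spacers* have nominal centers $(4j\pm2,4i)$, and *column spacers* have nominal centers $(4j,4i\pm2)$. Each row and column is a chain of disks with a spacer at both ends.

Let $n$ be the number of disks. Put $\gamma=n^{-C_1}$ for a large constant $C_1$, and $\varepsilon=\gamma^2$. Write the displacement of a disk from its nominal center as $(\varepsilon u,\varepsilon^2v/4)$.

The workspace is a union of rectangular corridors of width slightly above 2. There is one along each row. There is also one along each column spacer, running to the axes of the adjacent rows or to an end wall. We position the walls to impose these constraints:

- $|v|<1$ for row spacers;
- $|u-a_{ij}|<\gamma$ for the spacer of column $j$ at height $4i+2$;
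- $u>-1-n\gamma$ at the left end of each row, and $u<1+n\gamma$ at the right end;
- $v>0$ at the bottom of column $j$, and $v<-E_j$ at the top.

The constants $E_j$, chosen below, are polynomially bounded and independent of $\gamma$.

Let $F'$ consist of the free configurations whose displacements are all less than $\rho=1/(100n)$ in each coordinate. Obstacle corners are at distance about $\sqrt2$ or more from nominal centers. Disks that are not chain neighbors have nominal centers at least $2\sqrt2$ apart. So for displacements up to $\rho$, freeness is equivalent to the wall constraints together with disjointness of chain neighbors.

Let $X,Y\le\rho$ be the largest horizontal and vertical displacements in a free configuration. Row neighbors have horizontal separation above $2\sqrt{1-Y^2}\ge2-2Y^2$, and similarly in columns. Summing from the end walls gives

$$X\le\varepsilon\operatorname{poly}(n)+2nY^2,\qquad Y\le\varepsilon^2\operatorname{poly}(n)+2nX^2.$$

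Since $2n\rho=1/50$, we get first $X+Y\le\varepsilon\operatorname{poly}(n)<\rho$ and then $Y\le\varepsilon^2\operatorname{poly}(n)$. Thus $F'$ is open and closed in $F$, and all $u,v$ are polynomially bounded on it.

Below, $o(1)$ denotes a quantity bounded by $\gamma\operatorname{poly}(n)$, with the polynomial independent of $\gamma$. By the choice of $C_1$, it is smaller than each fixed inverse polynomial with which we compare it.

### C. The Constraints

For chain neighbors with relative position $\Delta$, define the *slack* $\xi$ as $\|\Delta\|_2^2-4$ divided by $4\varepsilon$ in a row, or by $\varepsilon^2$ in a column. With differences taken rightward and upward,

$$\xi=\Delta u+O(\gamma^2\operatorname{poly}(n))\ \text{ in a row},\qquad \xi=\Delta v+(\Delta u)^2+o(1)\ \text{ in a column}.\tag{5}$$

The slack of a wall constraint is the difference between its two sides. By (5), up to $o(1)$, the values of $u$ along a row are nondecreasing and lie in $[-1,1]$.

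Let $u_{ij}$ belong to crossing $(i,j)$. The $2m$ contact slacks and the two end slacks of column $j$ sum to

$$\sum_i\big[(u_{ij}-a_{i-1,j})^2+(u_{ij}-a_{ij})^2\big]-E_j+o(1).$$

Choose $E_j$ so that this equals $S_j(u_{1j},\dots,u_{mj})+o(1)$, where

$$S_0(t)=2\sum_it_i^2-2m+\tfrac52,\qquad S_j(t)=2\sum_it_i^2+2A\Big(\sum_ie_{ij}t_i+|C_j|-\tfrac32\Big)\quad(j\ne0).$$

On $F'$ every slack is positive. Column 0 then gives $\sum_i(1-u_{i0}^2)\le\frac54+o(1)$. Put $\mu_i=1-|u_{i0}|$. Up to $o(1)$ we have $0\le\mu_i\le1-u_{i0}^2\le1$. Numbers in $[0,1]$ with sum at most $5/4$ have squares summing to at most $17/16$. Hence

$$\sum_i\mu_i\le\tfrac54+o(1),\qquad\sum_i\mu_i^2\le\tfrac{17}{16}+o(1).\tag{6}$$

A *label* of $z\in F'$ is an assignment $\alpha$ with $\alpha_iu_{i0}\ge0$ for all $i$. We claim that every label is a solution. Positive clauses lie to the left of column 0 and negative clauses to its right, so $e_{ij}u_{ij}\le e_{ij}u_{i0}+o(1)$. Column $j\neq0$ therefore gives

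$$\sum_ie_{ij}u_{i0}+|C_j|\ge\tfrac32-\tfrac mA-o(1)=\tfrac{23}{16}-o(1).$$

If a label violated $C_j$, the left side would be $\sum_{i\in C_j}\mu_i$, contradicting (6).

The labels of $z$ form a subcube, which contains the labels of all nearby configurations. The component of $G(\psi)$ containing them is thus constant on each component of $F'$.

### D. Connecting the Configurations

For $t\in[-1,1]^m$, call a configuration *$t$-aligned* if:

- the disk $k$ places to the right of the central crossing in row $i$ has $u=t_i+k\gamma$, where $k$ may be negative;
- all row spacers have $v=0$;
- all column spacers have $u=a_{ij}$.

Its row-contact, side-wall and row-end slacks are at least $\gamma-O(\gamma^2\operatorname{poly}(n))$. By (5), we can choose the values $v$ in column $j$, from the bottom up, to realize up to $o(1)$ any $2m+2$ nonnegative slacks with sum $S_j(t)$.

If $t$ is a solution, then $S_0(t)=5/2$. If $t$ is the midpoint of an edge of $G(\psi)$, then $S_0(t)=1/2$. In both cases $S_j(t)\ge A$ for $j\neq0$. Dividing each sum equally defines a $t$-aligned rational configuration $z_t\in F'$, all of whose slacks are at least $\gamma/2$. For a solution $\alpha$, the only label of $z_\alpha$ is $\alpha$.

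Now let $z\in F'$ have label $\alpha$. Choose an $\alpha$-aligned configuration $z'$ as follows. Allot $(u_{ij}-\alpha_i)^2$, evaluated at $z$, to each of the two column contacts at crossing $(i,j)$. Then share the remainder of $S_j(\alpha)$ equally among the $2m+2$ slacks.

By (6), the allotment in column 0 is at most $17/8+o(1)$, out of $5/2$. In any other column it is at most $8m+o(1)$, out of at least $16m$. Each share of the remainder is therefore at least $1/(12m)$.

Along the segment from $z$ to $z'$, each relative position satisfies the identity

$$\|\Delta(\tau)\|_2^2=(1-\tau)\|\Delta(0)\|_2^2+\tau\|\Delta(1)\|_2^2-\tau(1-\tau)\|\Delta(1)-\Delta(0)\|_2^2.$$

After normalization, the last squared norm is $(u_{ij}-\alpha_i)^2+o(1)$ for a column contact and $O(\gamma^2\operatorname{poly}(n))$ for a row contact. Wall slacks are affine. So every slack satisfies

$$\xi(\tau)\ge(1-\tau)\,\xi(0)+\tau\gamma/2.\tag{7}$$

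The segment from $z'$ to $z_\alpha$ changes only the values $v$, so (7) holds there as well. Both segments lie in $F'$, and $z$ is connected to $z_\alpha$.

If $\alpha,\beta$ are adjacent solutions with midpoint $t$, both are labels of $z_t$. Applying the construction to $z_t$ twice joins $z_\alpha$ to $z_\beta$ by four segments. By (7), every slack along them is at least $\gamma/2$. After rescaling into the unit square, this gives clearance at least some $\delta=n^{-O(1)}$, which proves (b). Together with the invariance of the labels' component, it proves (a). ∎
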